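# Waiting for Resale in Opaque Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies whether a market can undo its inefficient trades. It adds resale to the model of Preusser (2025), in which a hidden state raises the buyers' value and lowers the seller's. Each purchaser can resell to agents of the other kind. Nobody observes the history, signals are boundedly informative, beliefs are passive, and there are no breakdowns. Under two conditions on the prior and with a small transaction tax, there is an equilibrium in which each owner waits for the most eager visitor until a deadline. Every monotone equilibrium with trade has this form, and with binary signals every equilibrium is monotone. As the tax vanishes, the final owner's kind reveals, conditional on a first sale, whether the state exceeds a cutoff. With no tax, no monotone equilibrium does this. The cutoff need not be efficient. In a symmetric example with weak signals and a sufficiently small tax, however, the original seller obtains almost the full-information surplus, whereas with commitment but without resale she obtains almost nothing.

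## 1 Introduction

This paper asks whether a decentralized market can undo its inefficient trades. In Preusser (2025), a seller waits for privately informed buyers, and a hidden state determines whether she or they should own the good. Signals are noisy, so the good is sometimes sold in states where the seller is the better owner, and the game ends there. Yet these are exactly the states in which someone like the seller would want the good back. A house bought by an investor can be sold on to an occupier, and a security bought by a fund can return to a bank. What happens if each purchaser can resell the good in the way he bought it?

One might expect little. A resale is just another noisy trade. If nobody observes the history, what one owner learned reaches the next only through the fact that the good is for sale. The paper shows that, in the setting described below, resale nevertheless sorts the states perfectly, however weak the signals are.

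In the model there are two kinds of agents. The state raises the value of kind $B$ and lowers the value of kind $S$. The original seller is of kind $S$. Each owner posts prices to visitors of the other kind, who arrive unobserved and have private signals from a finite set ordered by likelihood ratios. A visitor sees only his signal and the price, and his belief about the state does not depend on the price. There are no breakdowns, and each sale is taxed by an amount $\psi$. Two conditions on the prior ensure that the original seller is willing to enter and eventually willing to leave.

Theorem 1 shows that for small $\psi>0$ there is an equilibrium in which every owner posts a constant price, waits for the visitor whose signal most favors that visitor's kind, and keeps the good if none comes before a deadline. Every equilibrium with trade and with willingness to pay monotone in the signal has this form. With two signals, monotonicity is automatic.

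Theorem 2 is the main result. As $\psi\to0$ in these equilibria, and conditional on a first sale, the good ends with kind $B$ in states above an interior cutoff and with kind $S$ in states below it. Deadlines grow like $\ln(1/\psi)$ and expected volume like $1/\psi$, so tax revenue does not vanish. Each purchaser becomes almost sure that he is paying more than the good is worth to anyone.

The result combines a statistical force and an economic one. The good comes to rest only when an owner sees a long spell without eager visitors. If both kinds use long deadlines, such spells are rare, and the kind that sees one first is almost surely determined by the state. Competition between keeping and reselling makes the deadlines long. A purchaser acquires the option to keep the good after good news, and he pays for this option only by reselling at a loss otherwise. When the tax is small, so is this loss. The option must then be nearly worthless, which requires that it is almost never exercised.

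The tax cannot be dropped. Without it, every visitor accepts the same price in a monotone equilibrium, waiting reveals nothing, and the final allocation is boundedly informative (Proposition 1).

The limiting cutoff equates the two kinds' average values on their own sides of it, whereas efficiency equates their values at the cutoff. Even so, when signals are weak, resale yields the original seller strictly more than commitment without resale (Proposition 2). Direction-dependent taxes, not necessarily budget balanced, approximate the full-information surplus for any signals (Proposition 3).

**Related literature.** The closest work is Preusser (2025). The environment, the passive beliefs, and the argument that an owner should wait for an extreme signal are his; that argument builds on Karlin and Rubin (1956) and Lehmann (1988). In his model, even commitment leaves the surplus short of the full-information level, and a small tax improves on the equilibrium by shortening the seller's wait. Here, an arbitrarily small tax changes what the market can learn. In other models of sequential trade without resale, bounded signals also prevent full aggregation (Lauermann and Wolinsky 2016; Akkar 2025). Golosov, Lorenzoni, and Tsyvinski (2014) study how retrading spreads information that some traders already have.

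Ownership acts here as a one-bit memory. With bounded likelihood ratios, a time-invariant finite memory cannot eliminate errors (Hellman and Cover 1970). The idea of overcoming this by waiting for long runs is due to Cover (1969). Drakopoulos, Ozdaglar, and Tsitsiklis (2013) show that, in a sequential learning game with finite memory, designed rules can learn but equilibrium play does not. In the present model each owner has a clock, and the contribution is that prices induce long and suitably balanced runs.

The concentration of purchasers' beliefs resembles that of pivotal voters' beliefs in Feddersen and Pesendorfer (1997). Prices inflated by a resale option go back to Harrison and Kreps (1978), and Awaya, Iwasaki, and Watanabe (2022) obtain bubbles in a chain of middlemen.

## 2 Model

There is one indivisible good and there are infinitely many agents of each of two kinds, $S$ and $B$. The good initially belongs to an agent of kind $S$, the *original seller*.

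**States and payoffs.** The state $\omega\in\Omega=[\underline\omega,\bar\omega]$ has an atomless prior $\mu$ with full support. An agent of kind $i$ who keeps the good forever receives $v_i(\omega)$. Payoffs are quasilinear, and there are no flow payoffs and no discounting. Both values are continuous, $v_B$ is strictly increasing, and $v_S$ is strictly decreasing. The surplus $v=v_B-v_S$ vanishes at an interior state $\omega_0$.

For a belief $\pi$ and a nonnegative weight $w$, write
$$\mathbb E_\pi[u\,\|\,w]=\frac{\int uw\,d\pi}{\int w\,d\pi}.$$
This is the mean of $u$ after observing an event with likelihood $w$. Without a subscript, expectations are under $\mu$.

**Information.** The original seller has a type $y\in[\underline y,\bar y]$, where $\underline y<\bar y$, with density $g(y|\omega)$. Every other agent has a signal $x$ in a finite set $X\subset\mathbb R$, where $|X|\ge2$, with probability $f(x|\omega)$. The type and the signals are conditionally independent. Both $f$ and $g$ are continuous, strictly positive, and strictly log-supermodular. Let $\bar x=\max X$ and $\underline x=\min X$, and put
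$$a(\omega)=f(\bar x|\omega),\qquad b(\omega)=f(\underline x|\omega).$$
Then $a$ is strictly increasing and $b$ is strictly decreasing. Let $\bar r=\max v_S$ and $\underline r=\mathbb E[v_S\,\|\,g(\bar y|\cdot)a]$.

**Assumption 1.** (i) $\mathbb E[v_B]<\bar r$. (ii) $\mathbb E[v_B\,\|\,g(\bar y|\cdot)ab]\ge\underline r$.

Part (i) is taken from Preusser's Assumption 4. Part (ii) strengthens his Assumption 3: the gains from trade between the highest type and the highest signal must survive when the buyer's value is marked down for one lowest signal. Assumption 1 is maintained throughout.

**Arrivals and trade.** While an agent owns the good, visitors of the other kind arrive at Poisson rate 1. The owner observes how long he has owned the good but does not observe arrivals. His *plan* specifies, measurably in his tenure, a price or no offer. A visitor observes only his signal and the current price. If he declines, he leaves. If he accepts, he becomes the owner, and the previous owner pays the tax $\psi\ge0$ and leaves.

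A price that no signal accepts counts as no offer. Since delay is costless, plans that differ only by pauses are identified.

**Solution concept.** Let $M_i(\omega)$ be the expected total time for which the good is on offer to kind $i$ in state $\omega$. An *equilibrium* consists of a plan for each type and for each kind and signal, reservation prices $P_i(x)$, and beliefs $\pi_i$ with strictly positive $\mu$-densities. Let $\pi_{i,x}$ be the update of $\pi_i$ on signal $x$. The requirements are:

1. A visitor of kind $i$ with signal $x$ accepts exactly the prices up to $P_i(x)$, and $P_i(x)$ is his maximal expected payoff from owning the good under $\pi_{i,x}$.
2. Every plan is optimal given its owner's belief.
3. If the good is offered to kind $i$ with positive probability, then $M_i$ is integrable and $\pi_i$ is proportional to $M_i\,d\mu$.

The third condition is Bayes' rule for a visitor who regards all arrival dates as equally likely. Beliefs are passive, since they do not depend on the price.

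An equilibrium *has trade* if the original seller sells with positive probability. It is *monotone* if $P_B$ is weakly increasing and $P_S$ is weakly decreasing. In an equilibrium with trade, $\chi(\omega)$ denotes the probability that the final owner is of kind $B$, given the state and a first sale.

**Discussion.** Without resale, this is the environment of Preusser's analysis of taxes (his Section 4.4), with added regularity on $\mu$ and $f$. Messages are omitted because passive beliefs ignore them. The tax is treated as a transfer. Positive breakdown rates and non-passive beliefs are not studied here.

Let $\bar V$ be the highest expected surplus over all strategy profiles without resale. By Preusser's Lemma 1 and Theorem 1, this is also the profit of a seller who can commit in that market. It is strictly below the full-information surplus $\mathbb E[\max\{v,0\}]$.

**Benchmark: No tax.** Resale alone does not sort the states. Put $L=a/((1-a)b)$.

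**Proposition 1.** *Let $\psi=0$. In every monotone equilibrium with trade, either $\chi$ is constant, or for all $\omega<\omega'$ the odds $\chi/(1-\chi)$ at $\omega'$ are at most $L(\omega')/L(\omega)$ times the odds at $\omega$.*

Without a tax, a visitor can buy and resell at no loss. Everyone therefore accepts the going price, and an owner learns nothing by waiting.

## 3 Waiting and sorting

### 3.1 The owner's problem

For a number $r$, a continuous, positive, weakly decreasing function $h$, and a belief $\pi$ with a strictly positive $\mu$-density, define
$$W(\pi)=\max_{s\in[0,\infty]}\mathbb E_\pi\big[(v_B-r)e^{-hs}\big].\tag{1}$$
This is the value of the option to keep the good for an owner of kind $B$ who can sell at net price $r$ at rate $h$.

**Lemma 1.**

*(a) Let $P_S$ be weakly decreasing. Let $r=P_S(\underline x)-\psi$, and let $h$ be the probability that a visitor accepts $P_S(\underline x)$. Then an owner of kind $B$ with belief $\pi$ has value $r+W(\pi)$. The optimal plans post only $P_S(\underline x)$, for a duration that solves (1).*

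*(b) $W(\pi_{B,x})$ is weakly increasing in $x$. If $W(\pi_{B,\bar x})>0$, then $\bar x$ is its unique maximizer.*

*(c) If $h=b$ and $r<\max v_B$, then $W(\pi)>0$. The unique solution of (1) is finite, and is the smallest $s$ with $\mathbb E_\pi[v_B\,\|\,be^{-bs}]\ge r$.*

*The mirror statements hold for kind $S$, with $(v_S,a,\underline x)$ in place of $(v_B,b,\bar x)$ and the orders reversed.*

Part (a) is Preusser's argument for waiting for an extreme signal. Part (b) says that the option of reselling does not upset the ranking of visitors.

Suppose the original seller nets $r<\bar r$ from a sale and only signal $\bar x$ accepts. By Lemma 1, type $y$ offers the good until
$$s_0(y,r)=\min\{s\ge0:\mathbb E[v_S\,\|\,g(y|\cdot)ae^{-as}]\ge r\}.$$
A first sale then occurs with probability
$$q_r(\omega)=\int\big(1-e^{-a(\omega)s_0(y,r)}\big)g(y|\omega)\,dy,$$
which is positive if and only if $r>\underline r$. Let $\nu_r$ be the belief conditional on a first sale, proportional to $q_r\,d\mu$.

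### 3.2 Long deadlines sort the states

Suppose each purchaser of kind $B$ waits for signal $\underline x$ until tenure $s_B$, and each purchaser of kind $S$ waits for $\bar x$ until $s_S$. They keep the good with probabilities $k_B=e^{-bs_B}$ and $k_S=e^{-as_S}$. Given the state and a first sale, the expected numbers of purchasers of each kind are
$$n_B=\frac1{k_B+k_S-k_Bk_S},\qquad n_S=(1-k_B)n_B.$$
Moreover, $\chi=k_Bn_B$ and $1-\chi=k_Sn_S$. Hence
$$\frac{\chi}{1-\chi}=\frac{e^{as_S-bs_B}}{1-k_B}.\tag{2}$$

Fix an interior state $z$ and set $s_B=T/b(z)$ and $s_S=T/a(z)$. As $T\to\infty$, the exponent in (2) tends to $+\infty$ above $z$ and to $-\infty$ below $z$. Thus the length of the deadlines determines how sharply the market sorts, and their ratio determines where. It remains to see whether owners choose such deadlines.

## 4 Equilibria

### 4.1 Every owner waits

A *waiting equilibrium* is a monotone equilibrium with trade and with the following features. Owners of kind $S$ post a price $p_S$ that only signal $\bar x$ accepts. Owners of kind $B$ post a price $p_B$ that only signal $\underline x$ accepts. The original seller stops offering at $s_0(y,p_S-\psi)$, and purchasers of kind $i$ stop at a tenure $s_i\in(0,\infty)$.

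**Theorem 1.** *There is $\bar\psi>0$ such that, for all $\psi\in(0,\bar\psi)$, a waiting equilibrium exists and every monotone equilibrium with trade is a waiting equilibrium. If $|X|=2$, every equilibrium is monotone.*

To describe these equilibria, fix $(r,s_B,s_S)$ and let $\nu=\nu_r$. A purchaser of kind $i$ does not know his place in the chain of owners, so his belief is proportional to $n_i\,d\nu$. The net prices at which purchasers are indifferent at their deadlines are
$$\rho_B=\mathbb E_\nu[v_B\,\|\,b\chi],\qquad \rho_S=\mathbb E_\nu[v_S\,\|\,a(1-\chi)].$$
At these prices, the options to keep the good are worth
$$c_B=\frac{\mathbb E_\nu[(v_B-\rho_B)\chi]}{\mathbb E_\nu[n_B]},\qquad c_S=\frac{\mathbb E_\nu[(v_S-\rho_S)(1-\chi)]}{\mathbb E_\nu[n_S]}.$$
Each purchaser pays the net resale price plus the option value. The equilibrium conditions are therefore
$$r=\rho_S,\qquad p_S=\rho_S+\psi=\rho_B+c_B,\qquad p_B=\rho_B+\psi=\rho_S+c_S.\tag{3}$$
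Adding the last two gives
$$c_B+c_S=2\psi.\tag{4}$$
The two options together are worth exactly the tax on a round trip. With bounded deadlines they would be worth an amount bounded away from zero. So a small tax forces long deadlines.

### 4.2 A vanishing tax sorts the states

The limit is described by a price $r$ and a cutoff $z$ that solve
$$r=\mathbb E_{\nu_r}[v_B\,\|\,b\mathbf 1_{\omega>z}]=\mathbb E_{\nu_r}[v_S\,\|\,a\mathbf 1_{\omega<z}].\tag{5}$$
An owner who reaches his deadline has learned on which side of $z$ the state lies. Equation (5) makes him indifferent to selling to an eager visitor at that moment.

**Theorem 2.** *Take any sequence of positive taxes $\psi\to0$ and of monotone equilibria with trade. There are a subsequence and a solution $(r,z)\in(\underline r,\bar r)\times(\underline\omega,\bar\omega)$ of (5) such that, along the subsequence:*

1. *Both prices converge to $r$, and the probability of a first sale converges to $q_r>0$.*
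2. *$\chi(\omega)\to1$ for $\omega>z$ and $\chi(\omega)\to0$ for $\omega<z$. For $\omega\ne z$, the probability of the other outcome is $\psi^{|a(\omega)/a(z)-b(\omega)/b(z)|+o(1)}$.*
3. *The deadlines satisfy $s_B\sim\ln(1/\psi)/b(z)$ and $s_S\sim\ln(1/\psi)/a(z)$.*
4. *Expected tax revenue conditional on a first sale converges to*
$$\Lambda=\mathbb E_{\nu_r}\big[(v_B-r)\mathbf 1_{\omega>z}+(v_S-r)\mathbf 1_{\omega<z}\big]>0.$$
5. *Purchasers' beliefs at the time of purchase converge weakly to the point mass at $z$, and $r>\max\{v_B(z),v_S(z)\}$.*

Long deadlines would sort nothing if one of them dominated the other. To see why neither does, suppose first that the good almost always ended with kind $B$. The rare owner of kind $S$ who reached his deadline would be almost sure of the lowest state. He would wait that long only at a price near $\bar r$, which kind $B$ cannot afford by Assumption 1(i). Suppose instead that the good almost always ended with kind $S$. The price would then be below the expected value of $v_S$ given a first sale, and the original seller would not sell.

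Part 5 arises because almost all trades occur in states near $z$, where the good circulates longest. A purchaser expects to resell at a tiny loss. With a tiny probability he instead finds that no one comes, and learns that the good is worth more than he paid.

The sorting is conditional on a first sale because the original seller, unlike later owners, knows her place in the chain. Her deadline stays bounded. The theorem does not assert that (5) has a unique solution.

### 4.3 The cutoff need not be efficient

Efficiency requires $v_B(z)=v_S(z)$, while (5) compares averages. The comparison is simplest with weak signals.

**Proposition 2.** *Fix $\mu$, $v_B$, and $v_S$. Take information structures $(f^m,g^m)$ that satisfy the assumptions of the model and whose likelihood ratios across states converge uniformly to 1. Let $(r^m,z^m)$ solve (5). Then $z^m$ converges to the unique solution $z^\circ$ of*
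$$\mathbb E[v_B\mid\omega>z]=\mathbb E[v_S\mid\omega<z].$$
*The original seller's profit in the vanishing-tax limit, $\mathbb E[(r^m-v_S)q_{r^m}]$, converges to*
$$\mathbb E[v\mathbf 1_{\omega>z^\circ}]>\max\{0,\mathbb E[v]\}=\lim_m\bar V^m.$$

The order of limits matters for this statement: the tax vanishes first, and then the signals weaken.

**Example.** Let $\omega$ be uniform on $[-1,1]$, with $v_B=1+\omega$ and $v_S=1-\beta\omega$ for some $\beta>0$. For $\varepsilon\in(0,1)$, let $f(\pm1|\omega)=(1\pm\varepsilon\omega)/2$ and $g(y|\omega)=(1+\varepsilon y\omega)/2$ on $[-1,1]$. Assumption 1(i) is immediate. Part (ii) holds because $ab$ is even, so that its left side exceeds 1, while $\underline r<1$.

The efficient cutoff is $0$, and the full-information surplus is $(1+\beta)/4$. As $\varepsilon\to0$, the commitment profit without resale tends to $0$. With resale, the cutoff tends to $(\beta-1)/(\beta+1)$ and the original seller's profit to $\beta/(1+\beta)$. For $\beta=1$, she obtains the entire full-information surplus. Since signals are binary, this describes every equilibrium with trade.

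### 4.4 Refundable taxes

The cutoff can be moved by taxing one direction of trade and refunding most of the tax on the way back. Let $\psi_0$ be the tax on the first sale, $\psi_S$ the tax on later sales by kind $S$, and $\psi_B$ the tax on sales by kind $B$. Negative rates are subsidies.

**Proposition 3.** *For every $\varepsilon>0$ there are rates with $0<\psi_S+\psi_B<\varepsilon$ and an equilibrium whose expected surplus exceeds $\mathbb E[\max\{v,0\}]-\varepsilon$.*

These rates need not balance the budget. Without resale, no tax of any form can raise the surplus above $\bar V$.

## Appendix A. Proofs: the owner's problem

### A.1 A covariance inequality

Let $u$ and $w$ be continuous and strictly monotone in opposite directions, with $0<w\le1$. Then $\mathbb E_\pi[u]>\mathbb E_\pi[u\,\|\,w]$ for every full-support $\pi$. If $\pi$ has $\mu$-density at least $d$, then
$$\mathbb E_\pi[u]-\mathbb E_\pi[u\,\|\,w]\ge d^2\,|\mathrm{Cov}_\mu(u,w)|>0.\tag{A.1}$$
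Indeed, the left side equals $-\mathrm{Cov}_\pi(u,w)/\mathbb E_\pi[w]$, and
$$-2\,\mathrm{Cov}_\pi(u,w)=\iint|u(\omega)-u(\omega')|\,|w(\omega)-w(\omega')|\,d\pi\,d\pi.$$
Likewise, a weight that is strictly monotone in the same direction as $u$ strictly raises its mean. In particular, $c_B>0$ and $c_S>0$ whenever $s_B,s_S\in(0,\infty)$.

### A.2 Proof of Lemma 1

(a) Let $h_t(\omega)$ be the acceptance probability at tenure $t$ under some plan, and let $H=\int_0^\infty h_t\,dt$. The plan pays at most
$$r+\mathbb E_\pi[(v_B-r)e^{-H}],$$
and strictly less if it posts a price below $P_S(\underline x)$ for a positive length of time.

Since $f$ is bounded away from zero, $H$ is infinite in all states or in none. If it is infinite, the bound is attained by $s=\infty$. Otherwise, each offer is accepted by a lower set of signals containing those that accept $P_S(\underline x)$. Log-supermodularity then makes $h_t/h$, and hence $H/h$, weakly increasing.

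Choose $\omega'\in\Omega$ with $(v_B(\omega)-r)(\omega-\omega')\ge0$ for all $\omega$, and put $s=H(\omega')/h(\omega')$. Then $H\ge hs$ above $\omega'$ and $H\le hs$ below it. Thus $(v_B-r)e^{-H}\le(v_B-r)e^{-hs}$ in every state. The right side is what posting $P_S(\underline x)$ until $s$ adds to $r$.

(b) Taking $s=\infty$ shows $W\ge0$. Suppose $c=W(\pi_{B,x})>0$, attained at $s<\infty$. The function $u=(v_B-r)e^{-hs}-c$ is negative where $v_B\le r$ and strictly increasing elsewhere. It has mean zero under $\pi_{B,x}$, so it changes sign exactly once, from below, at some $\omega'$.

For $x'>x$, the ratio $\ell=f(x'|\cdot)/f(x|\cdot)$ is strictly increasing. Hence
$$\int u\ell\,d\pi_{B,x}=\int u\,(\ell-\ell(\omega'))\,d\pi_{B,x}>0,$$
and so $W(\pi_{B,x'})>c$. Both claims follow.

(c) The derivative of the objective in (1) has the sign of $r-\mathbb E_\pi[v_B\,\|\,be^{-bs}]$. This weighted mean is continuous and strictly increasing in $s$. It tends to $\max v_B$ because $\pi$ has full support. The objective therefore strictly increases up to the stated time and then strictly decreases to zero. ∎

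### A.3 The belief after a first sale

**Lemma 2.** *The density of $\nu_r$ extends to a continuous, strictly positive function on $[\underline r,\bar r]\times\Omega$. In this extension, $\nu_{\bar r}=\mu$, and $\nu_{\underline r}$ is proportional to $g(\bar y|\cdot)a\,d\mu$. Moreover, $\mathbb E_{\nu_r}[v_S]\le r$ for all $r\in[\underline r,\bar r]$.*

*Proof.* The weighted mean defining $s_0$ is continuous, strictly increasing in $s$, strictly decreasing in $y$, and tends to $\bar r$ as $s\to\infty$. So $s_0$, and hence $q$, is continuous.

As $r\uparrow\bar r$, we have $s_0(y,r)\ge s_0(\underline y,r)\to\infty$, so $q_r\to1$ uniformly. As $r\downarrow\underline r$, the types with $s_0>0$ shrink to $\bar y$, and $s_0\to0$ uniformly. Thus $q_r/\int s_0(y,r)\,dy\to g(\bar y|\cdot)a$ uniformly.

Finally, the original seller can abstain, so $\mathbb E[(r-v_S)q_r]\ge0$. The inequality extends to the endpoints by continuity. ∎

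Fix $K$ such that all these densities are at least $1/K$. Define
$$R_B(r,z)=\mathbb E_{\nu_r}[v_B\,\|\,b\mathbf 1_{\omega>z}],\qquad R_S(r,z)=\mathbb E_{\nu_r}[v_S\,\|\,a\mathbf 1_{\omega<z}],$$
with $R_B(r,\bar\omega)=\max v_B$ and $R_S(r,\underline\omega)=\bar r$. Both are continuous on $[\underline r,\bar r]\times\Omega$, since $\mu$ is atomless. Since $\mu$ has full support, $R_B$ is strictly increasing and $R_S$ is strictly decreasing in $z$. By (A.1) and Lemma 2,
$$R_S(r,\bar\omega)<\mathbb E_{\nu_r}[v_S]\le r.\tag{A.2}$$
So $R_S(r,z)=r$ has a unique solution $z=\zeta(r)$. It is continuous in $r$, interior for $r<\bar r$, and equal to $\underline\omega$ at $\bar r$.

Put $\Delta(r)=R_B(r,\zeta(r))-r$. Parts (ii) and (i) of Assumption 1 give, respectively,
$$\Delta(\underline r)>R_B(\underline r,\underline\omega)-\underline r\ge0,\qquad \Delta(\bar r)=\mathbb E[v_B\,\|\,b]-\bar r<0.\tag{A.3}$$

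## Appendix B. Proofs: equilibria

In a monotone equilibrium, the highest net prices available to the two kinds of owner are $r_B=P_S(\underline x)-\psi$ and $r_S=P_B(\bar x)-\psi$. Put $w_B=P_B(\bar x)-r_B$ and $w_S=P_S(\underline x)-r_S$. By Lemma 1(a), these are option values, so
$$w_B,w_S\ge0,\qquad w_B+w_S=2\psi.\tag{B.1}$$
If there is trade, integrability of $M_B$ implies that the expected number of trades is finite.

### B.1 Proof of Proposition 1

By (B.1), $w_B=w_S=0$. Hence $r_B\le P_B(x)\le P_B(\bar x)=r_B$ for all $x$, and likewise for kind $S$. All reservation prices therefore equal one number $p$. Owners post only $p$, and every visitor accepts it. Each plan thus keeps the good with a probability that does not depend on the state.

The mean of $v_B$ under $\pi_{B,x}$ is strictly increasing in $x$. It is at most $p$, since keeping is feasible. So among purchasers of kind $B$, only signal $\bar x$ can keep the good, with some probability $\kappa_B$. Among purchasers of kind $S$, only $\underline x$ can, with some probability $\kappa_S$.

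If either probability is zero, $\chi$ is constant. Otherwise,
$$\frac{\chi}{1-\chi}=\frac{\kappa_Ba}{(1-\kappa_Ba)\kappa_Sb}.$$
The bound follows because $(1-\kappa a(\omega))/(1-\kappa a(\omega'))$ increases in $\kappa\in[0,1]$ when $\omega<\omega'$. ∎

### B.2 Proof of Theorem 1

**Step 1.** *Every solution $(r,s_B,s_S)\in(\underline r,\bar r)\times(0,\infty)^2$ of (3) defines a waiting equilibrium.*

Under the waiting profile, purchases occur at rates $a$ and $b$ while the good is on offer. So $M_B=q_rn_B/a$ and $M_S=q_rn_S/b$. Let $\pi_i$ be proportional to $M_i\,d\mu$. Then $\pi_{B,\bar x}$ is proportional to $n_B\,d\nu_r$.

Define $P_B(x)=\rho_B+W(\pi_{B,x})$, where $W$ uses net price $\rho_B$ and $h=b$. Define $P_S$ symmetrically. By Lemma 1(c) and the definition of $\rho_B$, the deadline $s_B$ solves (1) for $\pi_{B,\bar x}$, and $W(\pi_{B,\bar x})=c_B>0$. Hence $P_B(\bar x)=p_S$. By Lemma 1(b), $P_B$ is weakly increasing and only $\bar x$ accepts $p_S$.

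Symmetrically, $P_S(\underline x)=p_B$, the function $P_S$ is weakly decreasing, and only $\underline x$ accepts $p_B$. Lemma 1(a) now shows that the $P_i$ are the values of owning the good and that the plans, including the original seller's, are optimal. Signals that do not purchase on path are assigned their optimal deadlines.

**Step 2.** *For small $\psi>0$, system (3) has such a solution.*

By (A.3), there are $\underline r<r_1<r_2<\bar r$ with $\Delta(r_1)>0>\Delta(r_2)$. Choose $\eta>0$ so small that, for all $|u|\le\eta$:

- $\zeta(r)+u$ is interior for all $r\in[r_1,r_2]$;
- $R_B(r_1,\zeta(r_1)+u)>r_1$ and $R_B(r_2,\zeta(r_2)+u)<r_2$.

For $(r,u)\in[r_1,r_2]\times[-\eta,\eta]$ and $T>0$, set $z=\zeta(r)+u$, $s_B=T/b(z)$, and $s_S=T/a(z)$. Consider the continuous functions
$$F_1=\rho_B-r+\tfrac12(c_B-c_S),\qquad F_2=\rho_S-r,\qquad F_3=c_B+c_S-2\psi.$$

Let $T\to\infty$. By (2), $\chi-\mathbf 1_{\omega>z}\to0$ uniformly on $|\omega-z|\ge\delta$, for each $\delta>0$. Also $n_B,n_S\to\infty$ uniformly. Therefore $\rho_i\to R_i(r,z)$ and $c_i\to0$, uniformly in $(r,u)$. So there is $T_0$ such that, for all $T\ge T_0$:

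- $F_1>0$ at $r=r_1$ and $F_1<0$ at $r=r_2$;
- $F_2>0$ at $u=-\eta$ and $F_2<0$ at $u=\eta$.

At $T=T_0$, the sum $c_B+c_S$ has a positive minimum over $(r,u)$. If $2\psi$ is below this minimum, then $F_3>0$ at $T_0$, and $F_3<0$ at some $T_1>T_0$, for all $(r,u)$.

The Poincaré–Miranda theorem (see Kulpa 1997) states that $k$ continuous functions on a $k$-dimensional box have a common zero if the $j$th function has opposite signs on the two faces of the $j$th coordinate. So $F_1=F_2=F_3=0$ somewhere, and this is equivalent to (3).

**Step 3.** *If $\psi>0$, every monotone equilibrium with trade has $w_B>0$ and $w_S>0$.*

Suppose $w_S=0$, so that $w_B>0$. By Lemma 1(b), only $\bar x$ accepts $P_B(\bar x)$. Lemma 1(c) and $w_S=0$ then imply $r_S\ge\bar r$. Every owner of kind $S$, including the original seller, therefore sells with probability one, at price $P_B(\bar x)$. The good always ends with kind $B$.

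The expected number of purchases by kind $B$ in state $\omega$ is $a(\omega)M_B(\omega)$. This is proportional to the purchasers' belief density, so their total expected payoff is zero. One of them keeps the good, and each of the others resells at a net price $r_B<P_B(\bar x)$. Hence $\mathbb E[v_B]\ge P_B(\bar x)>\bar r$, contradicting Assumption 1(i).

Suppose instead $w_B=0$. The mirror argument shows that, after a first sale, the good always ends with a purchaser of kind $S$, and that
$$\mathbb E[v_S\mid\text{first sale}]\ge P_S(\underline x)>r_S.$$
The original seller nets at most $r_S$, so she would do better by never selling. This is a contradiction.

**Step 4.** *There is $\gamma>0$ such that, for small $\psi>0$, every monotone equilibrium with trade is a waiting equilibrium that satisfies (3) and*
$$\min\{s_B,s_S\}\ge\tfrac13\ln\frac{\gamma}{8\psi}.\tag{B.2}$$

By Step 3 and Lemma 1(b), the highest prices are accepted only by $\bar x$ and $\underline x$, respectively. Positive option values require $r_B<\max v_B$ and $r_S<\bar r$. By Lemma 1(a) and (c), purchasers post these prices until finite deadlines $s_B,s_S\ge0$, and the original seller does so until $s_0(y,r_S)$. Trade implies $r_S>\underline r$. Put $\nu=\nu_{r_S}$ and
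$$\gamma=K^{-2}\min\{|\mathrm{Cov}_\mu(v_B,b)|,\ |\mathrm{Cov}_\mu(v_S,a)|\}.$$

Optimality of $s_B$ gives $r_B\le\mathbb E_\nu[v_B\,\|\,b\chi]$, with equality if $s_B>0$. Hence
$$w_B=\frac{\mathbb E_\nu[(v_B-r_B)\chi]}{\mathbb E_\nu[n_B]}\ge\frac{\mathbb E_\nu[\chi]}{\mathbb E_\nu[n_B]}\Big(\mathbb E_\nu[v_B\,\|\,\chi]-\mathbb E_\nu[v_B\,\|\,b\chi]\Big).$$
The ratio on the right is at least $e^{-s_B}$, since $\chi=k_Bn_B$. Also $\chi\ge k_B\ge e^{-s_B}$, so the belief proportional to $\chi\,d\nu$ has $\mu$-density at least $e^{-s_B}/K$. By (A.1) and (B.1),
$$2\psi>w_B\ge\gamma e^{-3s_B}.$$

For small $\psi$, this forces $k_B\le1/2$ in all states. The good is then offered to kind $S$, and $1-\chi\ge e^{-s_S}/2$. The same computation gives $2\psi>w_S\ge\gamma e^{-3s_S}/4$. This proves (B.2). For small $\psi$ both deadlines are thus positive, so $r_i=\rho_i$ and $w_i=c_i$, which yields (3).

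**Step 5.** *If $|X|=2$, every equilibrium is monotone.*

Suppose $P_S(\bar x)>P_S(\underline x)$, and let $r=P_S(\bar x)-\psi$. Visitors of kind $S$ then accept any price with probability $0$, $a$, or $1$. Under every plan, an owner of kind $B$ keeps the good with a probability $k$ that is weakly decreasing in the state. His payoff is at most
$$r+\mathbb E_\pi[(v_B-r)k]\le r+(\mathbb E_\pi[v_B]-r)\,\mathbb E_\pi[k]\le\max\{r,\mathbb E_\pi[v_B]\}.$$
He attains the last bound by selling surely or by keeping surely. So $P_B$ is weakly increasing. The mirror version of Lemma 1(a) and (b) then makes $P_S$ weakly decreasing, a contradiction.

Hence $P_S$ is weakly decreasing, and by Lemma 1, $P_B$ is weakly increasing. ∎

### B.3 Proof of Theorem 2

By Step 4 above, (3) holds for small $\psi$, and $s_B,s_S\to\infty$. By (3) and (4), $|\rho_B-\rho_S|\le\psi$. Pass to a subsequence along which both net prices converge to some $r\in[\underline r,\bar r]$. By Lemma 2, the density of $\nu$ converges uniformly to that of $\nu_r$.

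*The cutoff.* The function $\theta=as_S-bs_B$ is strictly increasing, and $\theta(\omega')-\theta(\omega)\to\infty$ whenever $\omega'>\omega$. Let $z_\psi$ minimize $|\theta|$, and pass to a subsequence with $z_\psi\to z$. Then $\theta\to+\infty$ above $z$ and $\theta\to-\infty$ below $z$. Since $k_B\to0$ uniformly, (2) gives $\chi\to1$ above $z$ and $\chi\to0$ below $z$.

If $z=\bar\omega$, then $r=\lim\rho_S=R_S(r,\bar\omega)$, contradicting (A.2).

Suppose $z=\underline\omega$. The function $1-\chi$ is decreasing, and (2) gives
$$\frac{1-\chi(\omega_2)}{1-\chi(\omega_1)}\to0\qquad\text{for }\underline\omega<\omega_1<\omega_2.$$
So the belief proportional to $a(1-\chi)\,d\nu$ concentrates at $\underline\omega$, and $r=\lim\rho_S=\bar r$. But then $\lim\rho_B=R_B(\bar r,\underline\omega)<\bar r$ by (A.3), a contradiction.

Thus $z$ is interior, and taking limits in $\rho_B$ and $\rho_S$ gives (5). In particular, $z=\zeta(r)$ and $\Delta(r)=0$, so $r$ is interior by (A.3). This proves part 1 and the first claim of part 2.

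*Revenue.* Multiply (4) by $\mathbb E_\nu[n_B]$. Since $n_S/n_B\to1$ uniformly, we obtain
$$\psi\,\mathbb E_\nu[n_B+n_S]\to\Lambda.$$
The left side is the expected revenue conditional on a first sale. By (5) and the covariance inequality, applied on each side of $z$, both terms of $\Lambda$ have strictly positive expectation. This proves part 4.

*Deadlines and beliefs.* Since $z$ is interior, $\theta(z_\psi)=0$ eventually. Put $T=a(z_\psi)s_S=b(z_\psi)s_B$ and
$$e_\psi=\min\{a/a(z_\psi),\ b/b(z_\psi)\}.$$
Because $1/n_B$ lies between $\max\{k_B,k_S\}$ and twice that amount,
$$\tfrac12e^{Te_\psi}\le n_B\le e^{Te_\psi}.$$
The functions $e_\psi$ converge uniformly to a continuous function whose maximum, 1, is attained only at $z$. As $\nu_r$ has full support, $T^{-1}\ln\mathbb E_\nu[n_B]\to1$, and the beliefs proportional to $n_i\,d\nu$ concentrate at $z$.

By part 4, $\ln\mathbb E_\nu[n_B]\sim\ln(1/\psi)$. Hence $T\sim\ln(1/\psi)$, which proves part 3. Substituting into (2) gives the rate in part 2.

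Finally, by (5), $r$ is an average of $v_B$ above $z$ and also an average of $v_S$ below $z$. So $r>v_B(z)$ and $r>v_S(z)$, which completes part 5. ∎

### B.4 Proof of Proposition 2

Let $L_m\to1$ bound the likelihood ratios. For $t\ge0$ we have $1-e^{-L_mt}\le L_m(1-e^{-t})$. Under any strategy profile without resale, the trade probabilities in two states therefore differ by a factor of at most $L_m^2$. Since always trading and never trading are feasible, $\bar V^m\to\max\{0,\mathbb E[v]\}$.

The same bound applies to $q_r$. Hence, uniformly in $(r,z)$,
$$R_B\to\mathbb E[v_B\mid\omega>z],\qquad R_S\to\mathbb E[v_S\mid\omega<z].$$
The difference between these limits is continuous and strictly increasing in $z$. It is negative at $\underline\omega$ by Assumption 1(i). It is positive at $\bar\omega$, because Assumption 1(ii) gives $\mathbb E[v_B]\ge\mathbb E[v_S]$ in the limit. So it has a unique zero $z^\circ$, which is interior, and $z^m\to z^\circ$.

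It follows that $r^m\to r^\circ$, where $r^\circ$ is the common value of the two conditional means at $z^\circ$. Thus $r^\circ$ exceeds both $\mathbb E[v_B]$ and $\mathbb E[v_S]$, and
$$r^\circ-\mathbb E[v_S]=\mathbb E[v\mathbf 1_{\omega>z^\circ}]>\max\{0,\mathbb E[v]\}.$$

The original seller's profit is at least $r^m-\mathbb E[v_S]$, since she can wait until she sells. It is at most $\max\{r^m-\mathbb E[v_S],0\}+o(1)$, since $q_{r^m}$ is asymptotically constant across states. The claim follows. ∎

### B.5 Proof of Proposition 3

Let $\nu=\mu$, $s_B=T/b(\omega_0)$, and $s_S=T/a(\omega_0)$. Compute $\rho_i$ and $c_i$ as in Section 4.1. Set the prices $p_S=\rho_B+c_B$ and $p_B=\rho_S+c_S$, and the rates
$$\psi_S=p_S-\rho_S,\qquad \psi_B=p_B-\rho_B,\qquad \psi_0=p_S-\bar r.$$
The original seller nets $\bar r$, so she optimally waits until she sells. The belief after the first sale is then indeed $\mu$. Purchasers of kind $i$ net $\rho_i$ when they resell, so Step 1 of Section B.2, with $q\equiv1$, shows that this is an equilibrium.

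As $T\to\infty$, the sum $\psi_S+\psi_B=c_B+c_S>0$ tends to zero. By (2), the surplus $\mathbb E[v\chi]$ tends to $\mathbb E[\max\{v,0\}]$. ∎

## References

Akkar, D. C. (2025). The (mis)use of information in decentralised markets. arXiv:2506.06848.

Awaya, Y., K. Iwasaki, and M. Watanabe (2022). Rational bubbles and middlemen. *Theoretical Economics* 17, 1559–1587.

Cover, T. M. (1969). Hypothesis testing with finite statistics. *Annals of Mathematical Statistics* 40, 828–835.

Drakopoulos, K., A. Ozdaglar, and J. N. Tsitsiklis (2013). On learning with finite memory. *IEEE Transactions on Information Theory* 59, 6859–6872.

Feddersen, T., and W. Pesendorfer (1997). Voting behavior and information aggregation in elections with private information. *Econometrica* 65, 1029–1058.

Golosov, M., G. Lorenzoni, and A. Tsyvinski (2014). Decentralized trading with private information. *Econometrica* 82, 1055–1091.

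Harrison, J. M., and D. M. Kreps (1978). Speculative investor behavior in a stock market with heterogeneous expectations. *Quarterly Journal of Economics* 92, 323–336.

Hellman, M. E., and T. M. Cover (1970). Learning with finite memory. *Annals of Mathematical Statistics* 41, 765–782.

Karlin, S., and H. Rubin (1956). The theory of decision procedures for distributions with monotone likelihood ratio. *Annals of Mathematical Statistics* 27, 272–299.

Kulpa, W. (1997). The Poincaré–Miranda theorem. *American Mathematical Monthly* 104, 545–550.

Lauermann, S., and A. Wolinsky (2016). Search with adverse selection. *Econometrica* 84, 243–315.

Lehmann, E. L. (1988). Comparing location experiments. *Annals of Statistics* 16, 521–533.

Preusser, J. (2025). Waiting for trade in markets with aggregate uncertainty. arXiv:2508.06132.
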